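# A weighted path-following algorithm for monotone mixed symmetric cone linear complementarity problems in current matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study monotone mixed linear complementarity problems with $N$ variables over an arbitrary symmetric cone. We assume that a strictly feasible point near the central path is given and that the columns belonging to the free variables are independent. We count real arithmetic operations, with exact spectral decompositions in the simple components of the cone. Let $r$ be the rank of the cone, $\rho$ the largest rank of a simple component, and $L$ the logarithm of the cone dimension divided by the relative accuracy. The full Nesterov–Todd step method solves $O(\sqrt r\,L)$ Newton systems. We give a deterministic algorithm with $O(\sqrt\rho\,L)$ iterations, each of which forms and inverts one Newton matrix and uses $O(N^2\log^2N)$ further operations. A long-step version needs only $O(L)$ iterations, with $\rho$ times as many further operations in each. When $\rho$ is bounded, as for any product of second-order cones, this is $O(N^\omega L)$ operations for every attainable matrix multiplication exponent $\omega>2$. With low-rank updates and the recently announced bounds on matrix multiplication, the total is $N^{9/4+o(1)}L$ operations for every symmetric cone.

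**Keywords:** Mixed symmetric cone linear complementarity problem; Weighted central path; Euclidean Jordan algebra; Matrix multiplication time.

## 1. Introduction

Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_p$ be a product of simple Euclidean Jordan algebras (EJAs) of dimensions $n_j$ and ranks $r_j$. Let $\mathcal K$ be its cone of squares, and let $\mathcal U$ be a Euclidean space of dimension $m$. Put
$$n=\sum_jn_j,\qquad N=n+m,\qquad r=\sum_jr_j,\qquad \rho=\max_jr_j .$$
Given a linear map $M$ on $\mathcal V\times\mathcal U$ and a vector $q$, the mixed symmetric cone linear complementarity problem (MSLCP) asks for $(x,s,y)\in\mathcal K\times\mathcal K\times\mathcal U$ with
$$\binom s0=M\binom xy+q,\qquad x\circ s=0. \tag{1}$$
A triple is *strictly feasible* if it satisfies the linear equations and $x,s\in\operatorname{int}\mathcal K$. It is an *$\varepsilon$-solution* if in addition $\langle x,s\rangle\le\varepsilon$. We assume throughout:

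- **(A1)** $M$ is monotone: $\langle u,Mu\rangle\ge0$ for all $u$.
- **(A2)** The $m$ columns of $M$ that multiply $y$ are linearly independent.
- **(A3)** A strictly feasible triple and a number $\bar\mu>0$ with $\delta(x,s;\bar\mu)\le\frac12$ are given. The proximity measure $\delta$ is recalled in Section 2.

This is the setting of Zangiabadi, Mansouri and Pirhaji [1], where (A2) is needed implicitly for the search direction to be unique. We take $0<\varepsilon\le\bar\mu$ and write $L=1+\ln(n\bar\mu/\varepsilon)$.

Problem (1) contains the optimality conditions of linear, convex quadratic, second-order cone and semidefinite optimization, in any combination. Interior-point methods (IPMs) in EJAs were developed by Faybusovich [3] and by Schmieta and Alizadeh [4], and Lin and Yoshise [5] treated mixed problems. The main result of [1] is that $O(\sqrt r\log(r\bar\mu/\varepsilon))$ full Nesterov–Todd (NT) steps give an $\varepsilon$-solution. Each step costs $O(N^\omega)$ operations, where $\omega$ is an exponent of matrix multiplication.

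For linear objectives, other barriers replace $r$ in the iteration bound by the number of variables, up to logarithmic factors [6, 7]. A second line of work removes the factor $\sqrt r$ from the total cost for particular cones. The current matrix multiplication time was reached by Cohen, Lee and Song [8] for linear optimization, by Lee, Song and Zhang [9] for blocks of bounded dimension, and by Wei and Ye [10] for second-order cone optimization. These bounds contain further terms that dominate if $\omega$ is close to 2. For linear optimization over one semidefinite cone of order $d$ with about $d^2$ constraints, Huang et al. [12], building on [11], and Song and Zhang [13] obtain $d^{9/2+o(1)}=N^{9/4+o(1)}$ with today's exponents. Most recently, Jiang, Kyng and Zöcklein [14] solved linear optimization in expected matrix multiplication time for every value of $\omega$. They use logarithmically many inversions and a randomized first-order corrector.

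The goal of this paper is to treat every symmetric cone and every monotone $M$. Under (A1)–(A3), and in the arithmetic model of Section 2, we prove the following bounds for a deterministic algorithm.

1. An $\varepsilon$-solution is found in $O(\sqrt\rho\,L)$ iterations. Each forms and inverts one Newton matrix and uses $O(n^2\log^2n)$ further operations. The number of components thus enters the iteration bound only through $L$.
2. With long steps, $O(L)$ iterations and $O((N^\omega+\rho n^2\log^2n)L)$ operations suffice. This is $O(N^\omega L)$ for every attainable $\omega>2$ if $\mathcal K$ is a product of half-lines, second-order cones of any dimensions, and semidefinite cones of bounded order.
3. With low-rank updates and the matrix multiplication bounds of the preprints [21, 22], $N^{9/4+o(1)}L$ operations suffice for every symmetric cone. With the older bounds of [20], the same theorem gives $N^{2.372+o(1)}L$.

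For linear optimization over the orthant or over one semidefinite cone, these exponents agree with those of [14] and [12, 13]. To our knowledge, statement 2 is new already for second-order cone optimization, and statement 3 is new already for block-diagonal semidefinite optimization. For example, take about $N^{1/3}$ semidefinite blocks of order $N^{1/3}$. The bound of [1] then has exponent $31/12$, and merely multiplying by a dense $M$ in each of $\sqrt r$ iterations has exponent $7/3$. Ours is $9/4$.

The closest earlier work is [14]. From it we take the plan of recentering by a mirror method after one inversion, the use of the Chen–Harker–Kanzow–Smale parametrization, and the scalar case of Lemma 4.7 with $\alpha=1$. The representation of iterates by one interior point, the divergence of Section 2 and the form of the final step follow Permenter [15]. We also use target following [16], dual averaging [17], a hyperbolic potential as in [18], low-rank spectral corrections [11, 12], and a dyadic update schedule as in [19].

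Three ingredients are added here. The first is a weighting of each component by its dimension per unit rank, which controls both the cost of the corrector and the ranks of the updates. The second is a deterministic block corrector that needs only constant accuracy, because its guarantee holds for all later centers at once. The third is a way of maintaining the scaling by low-rank cone automorphisms.

Section 2 collects the tools from EJAs. Section 3 introduces the weighted central path and the algorithm. Section 4 contains the convergence analysis, and the main theorems are in Subsection 4.2. Section 5 closes with some remarks.

## 2. Preliminaries

The facts on EJAs used below are in [2]. We write $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, $\|\cdot\|$ for the induced norm, $e$ for the identity, and $x_j$ for the component of $x$ in $\mathcal V_j$. The notation $x\preceq s$ means $s-x\in\mathcal K$. For $t\in\mathbb R^p$, the element $tx$ has components $t_jx_j$. Functions of $x$ are defined through its spectral decomposition. Matrices refer to orthonormal bases.

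For $x\in\operatorname{int}\mathcal K$, the quadratic representation $P(x)$ is self-adjoint and maps $\operatorname{int}\mathcal K$ onto itself. It satisfies $P(x)^{-1}=P(x^{-1})$, $P(x^{1/2})e=x$ and $(P(x)u)^{-1}=P(x^{-1})u^{-1}$. A *scaling* is a finite product $G$ of such maps. Every scaling is block diagonal, preserves $\preceq$, and satisfies
$$(G^{-1}u)^{-1}=G^*u^{-1}\qquad(u\in\operatorname{int}\mathcal K). \tag{2}$$

A Jordan frame of $x_j$, with eigenvalues $\lambda_1,\dots,\lambda_{r_j}$, splits $\mathcal V_j$ into orthogonal Peirce spaces indexed by pairs $i\le i'$. On each of them $P(x_j)$ is multiplication by $\lambda_i\lambda_{i'}$. The spaces with $i=i'$ have dimension 1, and the others have a common dimension $d\ge1$. Hence $n_j=r_j+dr_j(r_j-1)/2$, and so $\rho\le\sqrt{2n}$. The Peirce spaces involving one given index have total dimension
$$1+d(r_j-1)\le 2n_j/r_j. \tag{3}$$

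**Model of computation.** We count real arithmetic operations, comparisons and evaluations of elementary scalar functions. Each $\mathcal V_j$ is given in its standard form. An exact spectral decomposition in $\mathcal V_j$ is charged $O(n_j^2)$ operations. This exceeds the customary charge $O(n_j^{3/2})$, and for $r_j\le2$ the decomposition needs only square roots. The matrix of $P(x_j)$ and an orthonormal Peirce basis can also be written down in $O(n_j^2)$ operations. For the basis, use outer products of eigenvectors in the matrix algebras and a Householder reflection for second-order cones; the exceptional algebra has fixed dimension. Logarithms inside $O(\cdot)$ are taken to be at least 1.

We call $\omega\in(2,3]$ *attainable* if bilinear algorithms multiply $k\times k$ matrices in $O(k^\omega)$ operations. Inversion then has the same cost [23]. We call the pair $(\omega,\beta)$, with $\beta\ge2$, attainable if moreover every matrix product with dimensions $k^2,k^2,k$, in any order, takes $O(k^{2\beta})$ operations. The pair $(2.372,\,2.05)$ is attainable by [20]. According to [21, 22], the square exponent is at most $9/4$ and the rectangular exponent $\omega(1,\frac12,1)$ equals 2 in characteristic zero. So $(\frac94+\xi,\,2+\xi)$ is attainable for every small $\xi>0$.

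For $a,v\in\operatorname{int}\mathcal K$, let $\lambda_i$ be the eigenvalues of $P(a_j^{-1/2})v_j$, and define
$$D_j(a,v)=\langle a_j,v_j^{-1}\rangle+\langle a_j^{-1},v_j\rangle-2r_j,\qquad d_j(a,v)=\Big(\sum_i\ln^2\lambda_i\Big)^{1/2}.$$
The function $d_j$ is the Riemannian distance on the interior of the $j$th cone, so it is symmetric and satisfies the triangle inequality (see [15]).

**Lemma 2.1** The function $D_j$ is convex in its first argument and is unchanged when a scaling is applied to both arguments. Moreover,
$$D_j(a,v)=\sum_i(\lambda_i+\lambda_i^{-1}-2)\ge d_j(a,v)^2, \tag{4}$$
and for every $\alpha>0$,
$$-\langle a_j-\alpha v_j,\ a_j^{-1}-\alpha v_j^{-1}\rangle=\alpha D_j(a,v)-(1-\alpha)^2r_j. \tag{5}$$

**Proof** Invariance follows from (2). Applying $P(a^{-1/2})$ gives the equality in (4), and the inequality is $2\cosh u-2\ge u^2$. Identity (5) follows by expansion. The function $\operatorname{tr}x^{-1}=\max_u\,(2\operatorname{tr}u-\langle x,u^2\rangle)$ is convex on the interior of the cone. Since $\langle a_j^{-1},v_j\rangle=\operatorname{tr}\,(P(v_j^{-1/2})a_j)^{-1}$, so is $D_j(\cdot,v)$. ■

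Define
$$\varphi(z)=(z^2+e)^{1/2},\qquad \chi(z)=\varphi(z)+z,\qquad \zeta(a)=\tfrac12(a-a^{-1}).$$
The maps $\chi:\mathcal V\to\operatorname{int}\mathcal K$ and $\zeta$ are inverse to each other. Also $\varphi(z)-z$ is the Jordan inverse of $\chi(z)$.

**Lemma 2.2** Let $\frac12e\preceq a\preceq2e$, $v\in\operatorname{int}\mathcal K$ and $\alpha>0$. With $\Gamma_j=\alpha D_j(a,v)+(1-\alpha)^2r_j$,
$$\|\alpha\zeta(v)_j-\zeta(a)_j\|\le3\big(\Gamma_j+\sqrt{\Gamma_j}\big).$$

**Proof** For $\lambda>0$ put $u=\lambda+\lambda^{-1}-2$ and $g=\alpha u+(1-\alpha)^2$. From $(\lambda-1)^2=u\lambda\le u(1+|\lambda-1|)$ we get $|\lambda-1|\le u+\sqrt u$. Since $\sqrt\alpha\le1+|1-\alpha|$,
$$|\alpha\lambda-1|\le\alpha u+(1+|1-\alpha|)\sqrt{\alpha u}+|1-\alpha|\le\tfrac32(g+\sqrt g).$$
The same bound holds for $\lambda^{-1}$. Let $c=P(a_j^{-1/2})v_j$. The numbers $g$ belonging to the eigenvalues of $c$ sum to $\Gamma_j$, so $\|\alpha c^{\pm1}-e_j\|\le\frac32(\Gamma_j+\sqrt{\Gamma_j})$. Finally,
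$$\alpha v_j^{\pm1}-a_j^{\pm1}=P(a_j^{\pm1/2})(\alpha c^{\pm1}-e_j),$$
and both operators $P(a_j^{\pm1/2})$ have norm at most 2. ■

For $x,s\in\operatorname{int}\mathcal K$, the NT scaling point is the unique $a\in\operatorname{int}\mathcal K$ with $x=P(a)s$. The proximity measure of [1] is
$$\delta(x,s;\bar\mu)=\|e-\bar v^2\|,\qquad \bar v=\frac{P(a^{-1/2})x}{\sqrt{\bar\mu}}=\frac{P(a^{1/2})s}{\sqrt{\bar\mu}}. \tag{6}$$

**Lemma 2.3** (Lemma 4.10 and Corollary 1 in [1]) If a strictly feasible triple has $\delta=\delta(x,s;\bar\mu)\le\frac12$, then the full NT-step for $\bar\mu$ gives a strictly feasible triple with proximity at most $\delta^2$.

**Lemma 2.4** Let $(\omega,\beta)$ be attainable and $1\le h\le\sqrt{2N}$. A matrix product with dimensions $N,N,\lceil N/h\rceil$, in any order, takes $O(N^\omega h^{2\beta-2\omega})$ operations.

**Proof** Put $k=\lceil h\rceil$ and $l=\lceil N/h^2\rceil\le3N/h^2$. After padding with zeros, the factors are $l\times l$ block matrices whose block products have dimensions $k^2,k^2,k$. The square algorithm uses $O(l^\omega)$ block operations, each of cost $O(k^{2\beta})$. ■

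## 3. The optimality conditions and weighted central path

Let $\mathcal F$ be the set of pairs $(x,s)$ that satisfy the linear equations in (1) for some $y$. By (A1),
$$\langle x-x',s-s'\rangle\ge0\qquad\text{for all }(x,s),(x',s')\in\mathcal F. \tag{7}$$
Given a scaling $G$, introduce the coordinates
$$f=\tfrac12(G^{-1}x+G^*s),\qquad z=\tfrac12(G^{-1}x-G^*s),$$
in which $\langle x,s\rangle=\|f\|^2-\|z\|^2$. With $\hat G=\operatorname{diag}(G,I)$, the linear equations become
$$A_G\binom{f+z}{y}=\binom{2f}{0}-\hat G^*q,\qquad A_G=\hat G^*M\hat G+\begin{pmatrix}I&0\\0&0\end{pmatrix}. \tag{8}$$
We call $A_G$ the *Newton matrix*. If $G=P(a^{1/2})$ for an NT scaling point $a$, it is the matrix of the scaled Newton system of [1] after elimination of the slack direction.

**Lemma 3.5** The matrix $A_G$ is invertible. Put $Q=2(A_G^{-1})_{11}-I$, and let $b$ be the $\mathcal V$-part of $-A_G^{-1}\hat G^*q$. Then $(x,s)\in\mathcal F$ if and only if $z=Qf+b$. Moreover, $\|Q\|\le1$.

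**Proof** Suppose $A_G(u,y)=0$. Taking the inner product with $(u,y)$ and using (A1) gives $u=0$, and then (A2) gives $y=0$. The description of $\mathcal F$ follows by solving (8). Inequality (7) now reads $\|Q(f-f')\|\le\|f-f'\|$ for all $f,f'$. ■

For a *target* $t\in\mathbb R^p_{++}$, a *$t$-center* is a point $v\in\operatorname{int}\mathcal K$ with $(tv,tv^{-1})\in\mathcal F$. This pair satisfies the perturbed optimality conditions $x_j\circ s_j=t_j^2e_j$. The usual central path has all $t_j$ equal.

**Lemma 3.6** Every target has a center.

**Proof** Take $G=I$, and let $(f^0,z^0)$ be the coordinates of a strictly feasible pair $(x^0,s^0)$. Put $f(z)=t\varphi(t^{-1}z)$, so that $\|f(z)\|^2=\|z\|^2+\|te\|^2$. For $0<\lambda<1$, the continuous map $z\mapsto z^0+\lambda Q(f(z)-f^0)$ sends a large ball into itself. By Brouwer's theorem it has a fixed point $z_\lambda$.

The points $x=f(z_\lambda)+z_\lambda$ and $s=f(z_\lambda)-z_\lambda$ lie in $\mathcal K$. Since $\|z_\lambda-z^0\|\le\|f(z_\lambda)-f^0\|$, we have $\langle x-x^0,s-s^0\rangle\ge0$, that is,
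$$\langle x,s^0\rangle+\langle x^0,s\rangle\le\|te\|^2+\langle x^0,s^0\rangle.$$
Hence $z_\lambda$ is bounded as $\lambda\to1$. A limit point $z$ satisfies $z=Qf(z)+b$, so $\chi(t^{-1}z)$ is a $t$-center. ■

### 3.1. Generic algorithm for MSLCP

Fix a step parameter $\gamma\in[\rho^{-1/2},1]$, and put
$$\nu_j=\rho n_j/r_j,\qquad \Lambda=\gamma^2\rho n\ge n.$$
These weights satisfy
$$n_j\le\nu_j\le\rho n,\qquad \sum_j\nu_jr_j=\rho n. \tag{9}$$
Start with $\mu_0=\bar\mu/(\rho n)$ and $t_j^0=\sqrt{\bar\mu}$. The later parameters $\mu_k$ and targets $t^k$ are fixed in advance, in three consecutive stages.

- **Stage I** introduces the weights. While $\mu_{k-1}<\bar\mu$, put $\mu_k=4^\gamma\mu_{k-1}$ and $(t_j^k)^2=\max\{\bar\mu,\mu_k\nu_j\}$.
- **Stage II** reduces the gap. While $\rho n\mu_{k-1}>\varepsilon$, put $\mu_k=4^{-\gamma}\mu_{k-1}$ and $(t_j^k)^2=\mu_k\nu_j$.
- **Stage III** recenters. Keep $\mu_k$ and $t^k$ unchanged for $\lceil\log_{16}(800\Lambda)\rceil$ iterations.

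The formula of Stage I also holds for $k=0$, and it agrees with that of Stage II at the end of Stage I. The last index is $k^*=O(L/\gamma)$.

The algorithm keeps one point $a^k\in\operatorname{int}\mathcal K$, a rough estimate of a $t^k$-center. We say that a scaling $G$ *fits* $a$ if $\frac12e\preceq G^{-1}a\preceq2e$. For example, $P(a^{1/2})$ fits $a$.

> **Fig. 1: Weighted path-following algorithm for MSLCP**
>
> **Step 0 (Initialization).** With $\bar\mu$ fixed, take full NT-steps until $\delta\le1/(2\sqrt\rho)$. Let $a^0$ be the NT scaling point of the resulting pair. Set $k=1$.
>
> **Step 1 (Scaling).** Choose a scaling $G^{k-1}$ that fits $a^{k-1}$, and compute its $Q$ and $b$.
>
> **Step 2 (Correction).** Compute $a^k$ by Fig. 2 with $(a,G,t)=(a^{k-1},G^{k-1},t^k)$. If $k<k^*$, increase $k$ by one and go to Step 1.
>
> **Step 3 (Output).** With $G=P((a^{k^*})^{1/2})$ and $f=t^{k^*}e$, solve (8) for $z$ and $y$. Return $x=G(f+z)$, $s=(G^*)^{-1}(f-z)$ and $y$.

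The corrector uses the residual
$$R(z)=z-t^{-1}\big(Q(t\varphi(z))+b\big),$$
the function $\psi(u)=\cosh\|u\|-1$ on each $\mathcal V_j$, and the constants
$$H=90+12\ln\Lambda,\qquad B=32H\Lambda,\qquad \eta=\frac1{32B},\qquad T=\lceil16H/\eta\rceil.$$
A component of $z$ changes only when it is *refreshed*. A refresh of component $j$ reads only the $n_j$ corresponding columns of $Q$.

> **Fig. 2: The corrector, with input $(a,G,t)$**
>
> Set $z=\bar z=\zeta(G^{-1}a)$, $\theta=\bar\theta=0\in\mathcal V$ and $\ell_1=\dots=\ell_p=0$. Compute $R(z)$. Repeat the following inner step $T$ times.
>
> **(a)** Add $\chi(z)$ to a running sum. Replace $\theta$ by $\theta-\eta R(z)$, and increase every $\ell_j$ by one.
>
> **(b)** Refresh every $j$ for which $\|\theta_j-\bar\theta_j\|\ge\frac14$ or $\eta\ell_j\cosh\|\bar\theta_j\|\ge\frac18$. That is, set $\bar\theta_j=\theta_j$, $\ell_j=0$ and $z_j=\bar z_j+\nabla\psi(\theta_j)$, and update $R(z)$ and $\chi(z)$.
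>
> Return $a^+=G(\text{running sum})/T$.

## 4. Convergence analysis

We first analyze one call of the corrector. Assume that $G$ fits $a$, and let $\mu>0$ be such that $w_j:=t_j^2/\mu\ge n_j$ for all $j$. Write $\langle u,u'\rangle_w=\sum_jw_j\langle u_j,u'_j\rangle$, with norm $\|\cdot\|_w$.

We compare the iterates with a center $v$ of an *arbitrary* target $t'$. Put $\alpha_j=t'_j/t_j$ and
$$z'=\alpha\,\zeta(G^{-1}v),\qquad \Gamma_j=\alpha_jD_j(a,v)+(1-\alpha_j)^2r_j,\qquad\Gamma=\sum_jw_j\Gamma_j,$$
$$\Delta(z)=\sum_jw_j\big[\alpha_jD_j(G\chi(z),v)-(1-\alpha_j)^2r_j\big].$$
Lemmas 2.1 and 2.2 give
$$\|z'_j-\bar z_j\|\le3\big(\Gamma_j+\sqrt{\Gamma_j}\big). \tag{10}$$

**Lemma 4.7** For all $z\in\mathcal V$,
$$2\langle R(z),z-z'\rangle_w\ge\|R(z)\|_w^2+\Delta(z).$$

**Proof** Let $\tilde v=G^{-1}v$ and $f'=\frac12\alpha(\tilde v+\tilde v^{-1})$. By (2), the pair $(t'v,t'v^{-1})$ has coordinates $(tf',tz')$, so $tz'=Q(tf')+b$. Therefore
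$$t\,(z-z'-R(z))=Q\big(t(\varphi(z)-f')\big).$$
Since $\|Q\|\le1$, we get $\|z-z'-R(z)\|_w\le\|\varphi(z)-f'\|_w$. Squaring gives
$$2\langle R(z),z-z'\rangle_w\ge\|R(z)\|_w^2+\|z-z'\|_w^2-\|\varphi(z)-f'\|_w^2.$$
The last two terms together equal $-\langle\chi(z)-\alpha\tilde v,\ \chi(z)^{-1}-\alpha\tilde v^{-1}\rangle_w$. By (5) and invariance, this is $\Delta(z)$. ■

Let $z^{(i)}$ be the value of $z$ at the start of inner step $i$, and let $R^{(i)}=R(z^{(i)})$. Call step $i$ *regular* if, at its start,
$$\eta\|R^{(i)}_j\|\le\tfrac14\quad\text{and}\quad\eta\cosh\|\bar\theta_j\|\le\tfrac18\qquad\text{for all }j.$$
Put $\Psi(\theta)=\sum_jw_j\psi(\theta_j)$.

**Lemma 4.8** Suppose that the first $i_0\ge0$ inner steps are regular. Let $\theta$ be the value after these steps, and let $\Theta=\max_j\|\theta_j\|$. Then
$$\Psi(\theta)+\frac\eta2\sum_{i\le i_0}\|R^{(i)}\|_w^2+\eta\sum_{i\le i_0}\Delta(z^{(i)})\le(6\Theta+18)\,\Gamma. \tag{11}$$

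**Proof** Fix $j$, and cut the steps into runs at the refreshes of $j$. The last run may be unfinished. During a run of $\ell$ steps, $z_j-\bar z_j=\nabla\psi(\bar\theta_j)$ is constant, and $\theta_j$ moves from $\bar\theta_j$ to $\bar\theta_j+u$, where $u=-\eta\sum R_j^{(i)}$ with the sum over the run.

No refresh of $j$ occurred inside the run before its last step, and that step is regular. Hence $\|u\|\le\frac12$ and $\eta\ell\cosh\|\bar\theta_j\|\le\frac14$. The Hessian of $\psi$ at a point $u'$ is at most $\cosh\|u'\|\,I$. On the segment from $\bar\theta_j$ to $\bar\theta_j+u$ it is therefore at most $2\cosh\|\bar\theta_j\|\,I$. Taylor's formula and $\|u\|^2\le\eta^2\ell\sum\|R_j^{(i)}\|^2$ give
$$\psi(\bar\theta_j+u)-\psi(\bar\theta_j)\le-\eta\sum\langle R_j^{(i)},z_j^{(i)}-\bar z_j\rangle+\frac\eta4\sum\|R_j^{(i)}\|^2.$$
Sum over the runs, and then over $j$ with weights $w_j$. Since $\theta=-\eta\sum_{i\le i_0}R^{(i)}$, we obtain
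$$\Psi(\theta)+\eta\sum_{i\le i_0}\langle R^{(i)},z^{(i)}-z'\rangle_w\le\langle\theta,z'-\bar z\rangle_w+\frac\eta4\sum_{i\le i_0}\|R^{(i)}\|_w^2.$$
By (10) and $\psi(\theta_j)\ge\frac12\|\theta_j\|^2$,
$$\langle\theta_j,z'_j-\bar z_j\rangle\le3\Theta\Gamma_j+\tfrac14\|\theta_j\|^2+9\Gamma_j\le\tfrac12\psi(\theta_j)+(3\Theta+9)\Gamma_j.$$
Insert this bound and Lemma 4.7, and multiply by 2. ■

The hypothesis of the next lemma concerns only the current target, while its conclusion holds for all targets.

**Lemma 4.9** Suppose that a $t$-center $v^*$ satisfies $\sum_jw_jD_j(a,v^*)\le32\Lambda$. Then, for every target $t'$ and every $t'$-center $v$,
$$\sum_jt_jt'_jD_j(a^+,v)\le\frac1{16}\sum_jt_jt'_jD_j(a,v)+\frac{17}{16}\sum_jr_j(t_j-t'_j)^2. \tag{12}$$
Given $G$, $G^{-1}$, $Q$ and $b$, the corrector uses $O(n\Lambda\log^2n)$ operations.

**Proof** *All inner steps are regular.* Suppose that the first $i_0\ge0$ steps are. Apply (11) with $t'=t$ and $v=v^*$, and write $z^*$ for the corresponding $z'$. Here $\Delta\ge0$ and $\Gamma\le32\Lambda$, so
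$$\tfrac12\Theta^2\le\cosh\Theta-1\le\Psi(\theta)\le(192\,\Theta+576)\Lambda.$$
This gives first $\Theta\le400\Lambda$, and then $\exp\Theta\le2+2\Psi(\theta)\le\exp(12)\Lambda^2$. Consequently
$$6\Theta+18\le H,\qquad\Psi(\theta)+\frac\eta2\sum_{i\le i_0}\|R^{(i)}\|_w^2\le B. \tag{13}$$
The same bounds hold after each earlier step.

Consider the start of step $i_0+1$. Each $\bar\theta_j$ is a present or earlier value of $\theta_j$, and $\|\theta_j-\bar\theta_j\|<\frac14$. Hence
$$w_j\psi(\bar\theta_j)\le B,\qquad\cosh\|\bar\theta_j\|\le2+2\psi(\theta_j). \tag{14}$$
In particular $\eta\cosh\|\bar\theta_j\|\le\eta(1+B)\le\frac18$. Using $\|\nabla\psi\|^2=\psi(\psi+2)$, we also get
$$\|z-\bar z\|_w^2\le B\sum_j(3+2\psi(\theta_j))\le B(3n+2B)\le4B^2.$$
By (10) and $w_j\ge1$, we have $\|z^*-\bar z\|_w\le3(32\Lambda+\sqrt{32\Lambda})\le B$. Lemma 4.7 now gives $\|R(z)\|_w\le2\|z-z^*\|_w\le6B$, so $\eta\|R(z)_j\|\le\frac14$. Thus step $i_0+1$ is regular.

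*Proof of (12).* Apply (11) with $i_0=T$ and the given $t'$ and $v$. By (13), the mean of the numbers $\Delta(z^{(i)})$ is at most $H\Gamma/(\eta T)\le\Gamma/16$. Convexity of $D_j(\cdot,v)$ gives
$$\sum_jw_j\big[\alpha_jD_j(a^+,v)-(1-\alpha_j)^2r_j\big]\le\Gamma/16.$$
Multiplying by $\mu$ yields (12).

*Cost.* The initialization and the return cost $O(n^2)$. Apart from refreshes, an inner step costs $O(n)$, and $T=O(HB)$. A refresh of $j$ costs $O(n_j^2+nn_j)=O(nn_j)$. It remains to bound the sum of $n_j$ over all refreshes.

A run ended by the first test has $\eta\sum\|R_j^{(i)}\|\ge\frac14$. By $n_j\le w_j$ and (13), these refreshes contribute at most
$$4\eta\sum_{i\le T}\sum_jn_j\|R_j^{(i)}\|\le2\eta\sum_{i\le T}\big(n+\|R^{(i)}\|_w^2\big)\le2\eta Tn+4B.$$
Over a run ended by the second test, the numbers $\eta\cosh\|\bar\theta_j\|$ sum to at least $\frac18$. By (13) and (14), $\sum_jn_j\cosh\|\bar\theta_j\|\le2n+2B$ at the start of every step. These refreshes therefore contribute at most $16\eta T(n+B)$.

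Since $\eta T=O(H)$, the total cost is $O(nHB)=O(n\Lambda\log^2n)$. ■

We return to Fig. 1. Choose a $t^k$-center $v^k$ for each $k$, using the same center for equal targets. For $0\le k\le l\le k^*$ put
$$E(k,l)=\sum_jt_j^kt_j^l\,D_j(a^k,v^l),\qquad C(k,l)=\sum_jr_j(t_j^k-t_j^l)^2.$$
In iteration $k$ we use $\mu=\mu_k$, so that $w_j=(t_j^k)^2/\mu_k\ge\nu_j\ge n_j$.

**Lemma 4.10** For any choice of fitting scalings, every call of the corrector satisfies the hypothesis of Lemma 4.9, with $v^*=v^k$ in iteration $k$. Moreover,
$$E(k,l)\le4\cdot4^{l-k}\mu_l\Lambda\qquad(0\le k\le l\le k^*). \tag{15}$$

**Proof** In all three stages we have $t_j^i\le2t_j^{i-1}$, $\sqrt{\mu_{i-1}}\le2^\gamma\sqrt{\mu_i}$ and $|t_j^i-t_j^{i-1}|\le(2^\gamma-1)\sqrt{\nu_j\mu_i}$. Summing a geometric series and using convexity in $\gamma\in[0,1]$, we get
$$|t_j^k-t_j^l|\le(2^{\gamma(l-k)}-1)\sqrt{\nu_j\mu_l}\le\gamma2^{l-k}\sqrt{\nu_j\mu_l}.$$
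By (9),
$$C(k,l)\le4^{l-k}\mu_l\Lambda. \tag{16}$$

We prove (15) by induction on $k$. For $k=0$, let $\bar v$ be the vector (6) at the end of Step 0. Then $\bar v\succeq e/\sqrt2$ and $\|\bar v-e\|^2\le\|\bar v^2-e\|^2\le1/(4\rho)$. Put $c=P((a^0)^{-1/2})v^l$ and $\alpha_j=t_j^l/\sqrt{\bar\mu}$. Inequality (7), applied to the pair from Step 0 and the pair of $v^l$, gives
$$0\le\langle\bar v-\alpha c,\bar v-\alpha c^{-1}\rangle=\|\bar v-\alpha e\|^2-\langle\bar v,\alpha(c+c^{-1}-2e)\rangle.$$
Since $c+c^{-1}-2e\in\mathcal K$, it follows that $\sum_j\alpha_jD_j(a^0,v^l)\le\sqrt2\,\|\bar v-\alpha e\|^2$. Hence
$$E(0,l)\le2\sqrt2\Big(\frac{\bar\mu}{4\rho}+C(0,l)\Big)\le2\sqrt2\cdot\tfrac54\cdot4^l\mu_l\Lambda\le4\cdot4^l\mu_l\Lambda,$$
where we used $\bar\mu/\rho=n\mu_0\le4^l\mu_l\Lambda$.

Now assume (15) for $k-1$. In iteration $k$,
$$\sum_jw_jD_j(a^{k-1},v^k)\le2E(k-1,k)/\mu_k\le32\Lambda,$$
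so Lemma 4.9 applies. For every $l\ge k$, (12) and (16) give
$$E(k,l)\le\tfrac18E(k-1,l)+\tfrac{17}{16}C(k,l)\le\big(2+\tfrac{17}{16}\big)4^{l-k}\mu_l\Lambda.$$
This proves (15) for $k$. ■

**Lemma 4.11** The output of Fig. 1 is an $\varepsilon$-solution.

**Proof** By (15), $E(k,k)\le4\mu_k\Lambda$ at the end of Stage II. In Stage III, (12) with $t'=t$ gives $E(k,k)\le E(k-1,k-1)/16$. Writing $a,v,t,\mu$ for the final values, we obtain
$$\sum_jt_j^2D_j(a,v)\le\mu/200.$$
In particular $D_j(a,v)\le1$ for all $j$.

Let $G=P(a^{1/2})$ and $z^*=\zeta(G^{-1}v)$. Lemma 2.2 gives $\|z_j^*\|\le6\sqrt{D_j(a,v)}$. The vector $z$ of Step 3 satisfies $z-tz^*=Q\big(t(e-\varphi(z^*))\big)$, and $\|e_j-\varphi(z^*)_j\|\le\|z_j^*\|$. Hence
$$\|z\|\le2\|tz^*\|\le12\sqrt{\mu/200}<\sqrt\mu\le\min_jt_j.$$
Thus $te\pm z\in\operatorname{int}\mathcal K$, and the output is strictly feasible. Its gap is $\|te\|^2-\|z\|^2\le\mu\rho n\le\varepsilon$. ■

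### 4.1. Low-rank updates of the scaling

In this subsection $\gamma=\rho^{-1/2}$, so $\Lambda=n$. We use the freedom in Step 1 to avoid most inversions. Let $J=\lceil\log_2\sqrt\rho\,\rceil$.

If $2^J$ divides $k$, put $G^k=P((a^k)^{1/2})$. Otherwise let $2^i$ be the largest power of two dividing $k$. We call $i<J$ the *level* of $k$, and we put
$$k'=k-2^i,\qquad a=a^{k'},\qquad c=P(a^{-1/2})a^k.$$
Form $\hat c$ from $c$ by replacing with 1 every eigenvalue in $[2^{-1/J},2^{1/J}]$. Then define
$$G^k=FG^{k'},\qquad F=P(a^{1/2})P(\hat c^{1/2})P(a^{-1/2}). \tag{17}$$

**Lemma 4.12** The scaling $G^k$ fits $a^k$. If $k$ has level $i$, then $P(\hat c^{1/2})-I$ has rank $O(J^24^in/\rho)$.

**Proof** Let $g(k)\le J$ be the number of ones in the binary expansion of $k\bmod2^J$. If $g(k)=0$, then $G^ke=a^k$. Otherwise $g(k')=g(k)-1$. Since $Fa=P(a^{1/2})\hat c$ and $a^k=P(a^{1/2})c$,
$$2^{-1/J}Fa\preceq a^k\preceq2^{1/J}Fa.$$
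As $F$ preserves the order, induction on $g(k)$ gives
$$2^{-g(k)/J}G^ke\preceq a^k\preceq2^{g(k)/J}G^ke.$$
So $G^k$ fits $a^k$.

For the rank, consider the metric $d_\nu=(\sum_j\nu_jd_j^2)^{1/2}$. By (4) and Lemma 4.10, for every $l\ge1$,
$$d_\nu(a^{l-1},a^l)\le d_\nu(a^{l-1},v^l)+d_\nu(a^l,v^l)\le\sqrt{32n}+\sqrt{4n}\le8\sqrt n.$$
Hence $d_\nu(a^{k'},a^k)^2\le64\cdot4^in$. Let $\kappa_j$ be the number of eigenvalues of $\hat c_j$ different from 1. Each of them contributes at least $(\ln2)^2/J^2$ to $d_j(a^{k'},a^k)^2$, so $\sum_j\nu_j\kappa_j=O(J^24^in)$.

The map $P(\hat c^{1/2})$ is the identity on every Peirce space that involves none of these eigenvalues. By (3), the rank in question is at most
$$\sum_j\frac{2\kappa_jn_j}{r_j}=\frac2\rho\sum_j\nu_j\kappa_j=O(J^24^in/\rho).\qquad■$$

**Lemma 4.13** Let $(\omega,\beta)$ be attainable, let $k$ have level $i$, and put $h=\rho/4^i$. The data $G$, $G^{-1}$, $A_G^{-1}$, $Q$ and $b$ for $G^k$ can be computed from those for $G^{k'}$ in $O(J^6N^\omega h^{2\beta-2\omega})$ operations.

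**Proof** We have $1\le h\le\rho\le\sqrt{2N}$. Let $\kappa=O(J^2N/h)$ be the rank in Lemma 4.12. The map $P(\hat c^{1/2})-I$ is diagonal in a Peirce basis of $c$. So in $O(n^2)$ operations we can write it as $U\Sigma U^*$, where $U$ has $\kappa$ columns and $\Sigma$ is diagonal. By (17),
$$G^k-G^{k'}=XY^*,\qquad X=P(a^{1/2})U\Sigma,\qquad Y=(G^{k'})^*P(a^{-1/2})U.$$
After padding $X$ and $Y$ with $m$ zero rows,
$$A_{G^k}-A_{G^{k'}}=Y\,(X^*M\hat G^k)+\big((\hat G^{k'})^*MX\big)\,Y^*.$$
Both scalings and both Newton matrices are invertible, so the Sherman–Morrison–Woodbury formula gives the new inverses.

Altogether this takes a constant number of products with dimensions at most $N,N,\kappa$, a constant number of inversions of order at most $2\kappa$, and $O(N^2)$ other operations. Each product splits into $O(J^2)$ products covered by Lemma 2.4. The inversions cost $O(J^6N^\omega h^{-\omega})$, and $-\omega\le2\beta-2\omega$. Finally,
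$$N^2=O(N^\omega h^{2\beta-2\omega})\qquad(1\le h\le\sqrt{2N}), \tag{18}$$
because $h^{2\omega-2\beta}\le h^{2(\omega-2)}\le(2N)^{\omega-2}$. ■

### 4.2. Complexity analysis

We can now state the main results. Operations are counted in the model of Section 2, and $L=1+\ln(n\bar\mu/\varepsilon)$.

**Theorem 4.14** Assume (A1)–(A3), let $\omega$ be attainable, and let $\gamma\in[\rho^{-1/2},1]$. With the scalings $G^k=P((a^k)^{1/2})$, the algorithm in Fig. 1 returns an $\varepsilon$-solution after $O(L/\gamma)$ iterations. Each iteration forms and inverts one Newton matrix and obtains $Q$ and $b$, at cost $O(N^\omega)$, and uses $O(\gamma^2\rho\,n^2\log^2n)$ further operations. In particular:

(i) for $\gamma=\rho^{-1/2}$ there are $O(\sqrt\rho\,L)$ iterations, each with $O(n^2\log^2n)$ further operations;

(ii) for $\gamma=1$ there are $O(L)$ iterations, and the total cost is $O\big((N^\omega+\rho n^2\log^2n)L\big)$.

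**Proof** By Lemma 2.3, Step 0 takes $O(\log\log(4\rho))=O(L)$ NT-steps, each of cost $O(N^\omega)$. Step 3 costs $O(N^\omega)$. There are $k^*=O(L/\gamma)$ iterations in between. Lemmas 4.9 and 4.10 bound the cost of the corrector, and Lemma 4.11 shows that the output is an $\varepsilon$-solution. ■

**Theorem 4.15** Assume (A1)–(A3), let $(\omega,\beta)$ be attainable, and put $\sigma=\frac12+2\beta-2\omega$. With $\gamma=\rho^{-1/2}$ and the scalings of Subsection 4.1, the algorithm in Fig. 1 returns an $\varepsilon$-solution in
$$O\big(N^\omega(1+\rho^{\sigma})\,L\log^7N\big)$$
operations.

**Proof** Correctness follows from Lemmas 4.10–4.12. There are $k^*=O(\sqrt\rho\,L)$ iterations. Steps 0 and 3, together with the $O(L)$ indices divisible by $2^J$, cost $O(N^\omega L)$. The correctors cost $O(\sqrt\rho\,n^2L\log^2n)$. By (18) with $h=\rho$, this is $O(N^\omega\rho^\sigma L\log^2N)$.

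Fix a level $i<J$ and put $h=\rho/4^i\in[1,\rho]$. At most $k^*/2^i=O(\sqrt h\,L)$ indices have this level. By Lemma 4.13, their total cost is $O(J^6N^\omega h^\sigma L)$, and $h^\sigma\le1+\rho^\sigma$. Summing over the $J=O(\log N)$ levels proves the bound. ■

**Corollary 1** Assume (A1)–(A3). An $\varepsilon$-solution of the MSLCP can be computed deterministically:

(i) in $O(N^\omega L)$ operations for every attainable $\omega$, provided that $\rho=O(N^{\omega-2}/\log^2N)$. This condition holds for every such $\omega$ when $\rho$ is bounded, and for every symmetric cone when $\omega>5/2$;

(ii) in $O(N^{2.372}L\log^7N)$ operations for every symmetric cone, by the bounds of [20];

(iii) in $O(N^{9/4+\xi}L)$ operations for every symmetric cone and every fixed $\xi>0$, by the bounds of [21, 22].

**Proof** Part (i) follows from Theorem 4.14(ii) and $\rho\le\sqrt{2N}$. For (ii), apply Theorem 4.15 to $(2.372,\,2.05)$, for which $\sigma<0$. For (iii), we may assume that $\xi$ is small. Apply the theorem to $(\frac94+\frac\xi2,\,2+\frac\xi2)$, for which $\sigma=0$, and absorb the logarithms in $N^{\xi/2}$. ■

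## 5. Concluding remarks

In the setting of [1], the rank of the cone can be replaced in the iteration bound by the largest rank of a simple component, at the price of $n$ in place of $r$ inside the logarithm. With the known exponents, the whole computation costs $N^{o(1)}L$ times the best known bound for one dense Newton system, for every symmetric cone.

A smaller exponent would give a faster method for dense linear systems. Indeed, let $S$ be nonsingular and skew-symmetric, and take
$$\mathcal V=\mathbb R,\qquad M=\begin{pmatrix}1&-c^{\mathsf T}\\c&S\end{pmatrix},\qquad q=\binom{0}{-c}.$$
The triple $(1,1,0)$ is exactly centered, and every feasible triple has $s=x$. A $\frac12$-solution therefore has $x<1$ and yields $S^{-1}c=y/(1-x)$. Every nonsingular system embeds in a skew-symmetric one of twice the order.

Our bounds concern exact arithmetic. We make no claim about bit complexity or parallel depth, and the inner steps of the corrector are sequential. If the true exponent $\omega_0$ of matrix multiplication is below $9/4$, then Theorem 4.15 and [22] give $N^{\omega_0+o(1)}\rho^{9/2-2\omega_0}L$. Whether the factor involving $\rho$ can then be removed for components of large rank is left open.
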